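# Averaged Basel III ratios: gambling within the reporting window and the quadratic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bank model of Bayraktar, Chevalier, Ly Vath and Wang, the solvency and liquidity ratios hold at every instant. We ask whether that model is recovered when the ratios need only hold on average over a short reporting window. Under its well-posedness conditions and a positive risk premium, the answer depends on the exponent $p$ of the average. For $p<1$, shareholder value is infinite. For $1\le p<2$, which includes ordinary averaging, the value converges to the solution of a free-boundary problem as the window shrinks. This limit equals the original value function exactly when the latter is concave. For $p\ge2$, the original value is recovered under an explicit correlation bound, which is automatic for nonpositive correlation. For $1\le p<2$ we also find the limit law of the time to distress, which is the same for all asymptotically optimal strategies. At the model's baseline parameters, this law has mean below 2.3 years. With the same ratios and $p\ge2$, the probability of distress over any fixed horizon tends to zero.

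**Keywords:** Basel III, averaged constraints, optimal dividends, impulse and singular control, relaxed controls, survival probability.

## 1 Introduction

A regulatory ratio has a level and a measurement convention. Ratios measured on reporting dates invite window dressing [11], and a common remedy is averaging. The Basel disclosure standard for the Liquidity Coverage Ratio, for instance, asks for averages of daily observations over a quarter [6]. Continuous-time models usually require the ratio to hold at every instant, which looks like the limit of averaging over ever shorter windows. This paper asks whether it is.

We work in the model of Bayraktar, Chevalier, Ly Vath and Wang [7]. A bank pays dividends, issues costly equity, and holds a risky position capped by a solvency ratio and a liquidity ratio. We keep the balance sheet, the costs and the levels of both ratios. We require only that a $p$-th power mean of the position, relative to each cap, be at most one in every window. For $p=1$, this means computing both ratios from averaged balance-sheet items.

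A scaling calculation suggests the critical exponents. A position equal to $N$ times the cap, held for a fraction $N^{-p}$ of the window, uses up the allowance. Per unit of time, its expected gain is of order $N^{1-p}$ and its variance is of order $N^{2-p}$, however short the window. Whether shareholders want this variance, and what it does to survival, depends on the shape of the cap and on issuance costs.

Dynamic models of regulated banks include [8, 13], and risk taking by thinly capitalized banks is analyzed in [17]. The closest comparison of enforcement conventions known to us concerns traders with S-shaped utility. Armstrong and Brigo [1] show that terminal risk limits fail to restrain them. Armstrong, Brigo and Tse [2] show that sufficiently strict instantaneous limits succeed; see [9] for concave utility. Those papers do not consider time averages or shrinking windows. Nonconcave dividend value functions also arise in [3], from a different mechanism.

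Mathematically, our constraint is pathwise, unlike the expectation constraints of [15], and the controls are unbounded. We borrow several classical ideas: relaxed controls [12], lower limits of value functions as supersolutions [5], and generalized concavity of superharmonic functions [10]. It is also well known that unbounded volatility forces concavity [14]. The exponent two separates maximization from minimization of the $p$-th power of volatility in the martingale problems of [4]. Our contribution is to identify the effect of the averaged constraints on value and survival, by estimates that are uniform over strategies.

First, we determine the short-window limit of the value for every $p>0$, assuming a positive risk premium and the standing conditions of [7] (Theorem 3.1). Ordinary averaging recovers the original value function if and only if that function is concave. Root-mean-square averaging recovers it under the correlation bound (9).

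Second, for $1\le p<2$, we find the limit law of the time to distress along every asymptotically optimal sequence of strategies (Theorem 4.1).

Third, we show that the convention can reverse the assessment of safety. Suppose that the solvency cap is the smaller one near distress, that equity invested at this cap earns more than its cost, and that issuance is cheap. Then the limiting survival probability is one for $p\ge2$ and close to zero for $1\le p<2$ (Theorem 4.2). Proposition 4.1 gives explicit bounds at the baseline of [7]. It also shows that the concavity statement of [7] fails there; we use no theorem of that paper.

These results concern frictionless trading and a supervisor who enforces only the average. We do not obtain convergence rates.

Section 2 presents the model. Section 3 characterizes the limit value, and Section 4 studies survival. The proofs are in Section 5.

## 2 Balance-sheet dynamics and averaged regulatory constraints

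Let $W$ and $B$ be Brownian motions with correlation $c\in(-1,1)$, with their augmented filtration. Deposits $L$, normalized by $L_0=1$, and equity $F$ satisfy

$$
\begin{aligned}
dL_t&=L_t(\mu_L\,dt+\sigma_L\,dW_t),\\
dF_t&=(rF_t+\delta L_t+mL_tU_t)\,dt+\sigma L_tU_t\,dB_t-L_t\,dZ_t+L_t\,dK_t .
\end{aligned}\tag{1}
$$

Here $r,\sigma,\sigma_L>0$, $\delta=r-r_L$ is the deposit spread, and $m=\mu-r$ is the risk premium. The risky position $U\ge0$, cumulative dividends $Z$ and cumulative net issuance $K$ are measured per unit of deposits. The process $K$ increases by jumps at stopping times $\tau_j\uparrow\infty$.

The state is $X=F/L\ge\underline x>0$. In the notation of [7], $X=Y-1$ and $U=\pi Y$. On reaching $\underline x$, the bank must issue or be liquidated, and $T$ denotes the liquidation time. An issue that moves the state from $x$ to $z>x$ costs

$$
k(z-x)+\kappa_0x=kz-k_0x,\qquad k=\frac1{1-\kappa'},\quad \kappa_0=\frac{\kappa\kappa'}{1-\kappa'},\quad k_0=k-\kappa_0>1,
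$$

where $\kappa,\kappa'\in(0,1)$. With $D_t=e^{-\rho t}L_t$ and $D_\infty=0$, shareholders receive

$$
J=\mathbb E\Big[\int_{[0,T]}D\,(dZ-k\,dK)-\kappa_0\sum_jD_{\tau_j}X_{\tau_j-}+D_T\,\underline x\Big].\tag{2}
$$

All controls stop at $T$. A strategy is admissible if its expected discounted issuance costs are finite and, for each $t$, $\int_0^tU^2ds<\infty$ a.s. and $\mathbb E\sup_{s\le t}F_s<\infty$. The last condition is automatic under the constraints of [7], by linear growth. We allow finitely many successive lump transactions at one instant; netting them never lowers $J$.

For $a_1,a_2,a_3\in(0,1)$, the solvency and liquidity caps are

$$
n_1(x)=\frac{x}{a_1},\qquad n_2(x)=\frac{x+1-a_2}{a_3},\qquad n=\min(n_1,n_2).
$$

We call $u_t=U_t/n(X_t)$ the utilization. The problem of [7] imposes $u_t\le1$, and we write $v(x)$ for its value. Set

$$
q=\rho-\mu_L,\qquad \theta=\rho-r,\qquad \bar a=\max(a_1,a_3),\qquad g(x)=\delta-\theta x+mn(x).
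$$

Thus $g$ is the profit rate at the cap, net of the cost of equity.

**Assumption 2.1.** Throughout, $m>0$, $q>0$, $\theta>m/\bar a$, and $\bar g:=\max_{x\ge\underline x}g(x)>0$.

Apart from $m>0$, these are the standing assumptions of [7]. The function $g$ is concave and piecewise affine, has at most one kink, and tends to $-\infty$. Let $\hat x$ be its largest maximizer on $[\underline x,\infty)$.

**Definition 2.1.** Let $p,h\in(0,\infty)$ and $I_j=[jh,(j+1)h)\cap[0,T)$. An admissible strategy is *$(p,h)$-compliant* if, almost surely,

$$
\int_{I_j}L_t\,n_i(X_t)\Big[\Big(\frac{U_t}{n_i(X_t)}\Big)^p-1\Big]dt\le0,\qquad i=1,2,\quad j\ge0.\tag{3}
$$

It is $(\infty,h)$-compliant if $u\le1$. The supremum of $J$ over compliant strategies started at $x$ is $V_{p,h}(x)$.

For $p=1$, condition (3) reads

$$
\int_{I_j}F\,dt\ge a_1\int_{I_j}LU\,dt,\qquad \int_{I_j}(F+L-a_3LU)\,dt\ge a_2\int_{I_j}L\,dt .
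$$

These are the two Basel ratios of the averaged balance sheet. By Jensen's inequality, compliance for $p$ implies compliance for every smaller exponent. Adding (3) over subwindows gives

$$
V_{p,h}\ge V_{p,h/N}\ge V_{\infty,h}=v,\qquad N=1,2,\dots\tag{4}
$$

## 3 Characterization of the short-window limit

### 3.1 Supersolutions and a free-boundary problem

For $u\ge0$, define

$$
\begin{aligned}
A(x,u)&=\sigma^2u^2n(x)^2-2c\sigma\sigma_Lxun(x)+\sigma_L^2x^2,\\
\beta(x,u)&=g(x)+qx+mn(x)(u-1),\\
\mathcal L^u\phi&=\tfrac12A(\cdot,u)\phi''+\beta(\cdot,u)\phi',\qquad
\mathcal H\phi(x)=k_0x+\sup_{z>x}\{\phi(z)-kz\}.
\end{aligned}\tag{5}
$$

Between transactions, $D\phi(X)$ has drift $D(\mathcal L^u\phi-q\phi)(X)$. Note that $A\ge(1-c^2)\max(\sigma_L^2x^2,\sigma^2u^2n^2)$.

Let $\mathcal M_p$ be the set of finitely supported probability measures $\nu$ on $[0,\infty)$ with $\int u^p\,d\nu\le1$. Let $\mathcal M_\infty$ consist of those supported in $[0,1]$. We write $A^\nu,\beta^\nu,\mathcal L^\nu$ for averages in $u$ under $\nu$.

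A locally Lipschitz function $\phi$ on $(\underline x,\infty)$ is a *$p$-supersolution* if:

- **(S1)** $\phi(x)-x$ is nonnegative and nondecreasing;
- **(S2)** $\phi\ge\mathcal H\phi$;
- **(S3)** $\phi''\le2(q\phi-\beta^\nu\phi')/A^\nu$ in distributions, for all $\nu\in\mathcal M_p$.

The candidate limit for $1\le p<2$ solves

$$
\begin{aligned}
w''&=\min\Big\{0,\ \min_{0\le u\le1}\frac{2(qw-\beta(\cdot,u)w')}{A(\cdot,u)}\Big\}\quad\text{on }[\underline x,b],\\
w'(b)&=1,\qquad w(x)=x+g(b)/q\quad\text{for }x\ge b,
\end{aligned}\tag{6}
$$

with the boundary condition

$$
w(\underline x)=\max\{\underline x,\mathcal Hw(\underline x)\}.\tag{7}
$$

**Proposition 3.1 (The concave candidate).** There is a unique $b>\hat x$ with $g(b)\ge0$ for which (6)–(7) has a solution. This solution $w$ is $C^2$ and is the least concave $\infty$-supersolution. Moreover:

1. There is $\ell\in[\underline x,\hat x]$ such that $w$ is affine on $[\underline x,\ell]$ and $w''<0$ on $(\ell,b)$.
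2. The maximizer $u^*(x)$ of $\mathcal L^uw(x)$ over $[0,1]$ is unique and Lipschitz. We have $\mathcal L^{u^*}w=qw$ on $[\ell,b]$ and $\mathcal L^{u^*}w<qw$ elsewhere.
3. We have $w(x)-\mathcal Hw(x)\ge\kappa_0(x-\underline x)$.
4. If $\ell>\underline x$, then

$$
a_1<\frac{\mu-r}{\rho-r}\qquad\text{and}\qquad \underline x<\frac{a_1(1-a_2)}{a_3-a_1}.\tag{8}
$$

Condition (8) says that $g$ is strictly increasing near $\underline x$. In that case, $\hat x$ is the point where the two caps cross.

### 3.2 The limit value

**Theorem 3.1 (Short-window limit).** The following statements hold on $(\underline x,\infty)$.

(i) If $0<p<1$, then $V_{p,h}=\infty$ for every $h>0$.

(ii) If $1\le p\le\infty$, then $v_p:=\lim_{h\downarrow0}V_{p,h}$ exists and equals $\inf_hV_{p,h}$. It is the least $p$-supersolution.

(iii) If $1\le p<2$, then $v_p=w$.

(iv) If $p\ge2$, then $v_p=v$ provided that

$$
2c\sigma\sigma_L\,x\,(\bar g-g(x))\le mA(x,1)\qquad\text{for all }x\ge\underline x.\tag{9}
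$$

Condition (9) holds whenever $c\le0$. We do not claim that it is necessary.

**Corollary 3.1 (When ordinary averaging changes nothing).** The following are equivalent on $(\underline x,\infty)$: (a) $w=v$; (b) $v$ is concave; (c) $\ell=\underline x$. They hold whenever (8) fails. If they do not hold, then $V_{1,h}\ge w>v_2\ge v$ on $(\underline x,\ell)$ for every $h>0$.

Economically, the affine part of $w$ is the value of an instantaneous fair bet that ends at $\ell$ or at $\underline x$. An ordinary average limits the bank's expected excess return, but lets it make such bets at no cost.

## 4 Survival probabilities under averaged regulation

### 4.1 The time to distress

For $d>\underline x$, let $T_d$ be the first time the state is at or below $d$, counting its values just before transactions. We take $d>\underline x$ because a bank could avoid the point $\underline x$ itself by issuing just above it. For $p\ge1$, a sequence of $(p,h)$-compliant strategies from $x$ is *asymptotically optimal* if $h\to0$ and $J\to v_p(x)$.

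Under the physical measure, the generator of $X$ is

$$
\mathcal G^u=\mathcal L^u+\big(\sigma_L^2x-c\sigma\sigma_Lun(x)\big)\partial_x .
$$

Write $\mathcal G^{u^*}=\frac12A^*\partial_x^2+\beta^*\partial_x$. Let $\bar X$ be the diffusion with this generator on $[\ell,b]$, reflected at both ends and started at $x\wedge b$. Let $\Lambda$ be its cumulative push at $\ell$.

If $d\ge\ell$, let $\bar T_d$ be the time at which $\bar X$ hits $d$. If $d<\ell$, let $\bar T_d$ be the time at which $\Lambda/(\ell-d)$ exceeds an independent standard exponential variable.

**Theorem 4.1 (Limit law of the distress time).** Let $1\le p<2$, $x\ge\ell$ and $\underline x<d<x\wedge b$. Along every asymptotically optimal sequence, $T_d$ converges in law to $\bar T_d$. In particular, for $d<\ell$ and $t>0$,

$$
\lim\mathbb P(T_d>t)=\mathbb E\exp\Big(-\frac{\Lambda_t}{\ell-d}\Big).\tag{10}
$$

The limit law has finite mean

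$$
\mathbb E\bar T_d=\int_d^{x\wedge b}\Psi(y\vee\ell)\,dy,\qquad
\Psi(y)=\int_y^b\frac{2}{A^*(z)}\exp\Big(\int_y^z\frac{2\beta^*}{A^*}\Big)dz.\tag{11}
$$

### 4.2 Sensitivity to the averaging exponent

**Theorem 4.2 (Cheap equity).** Assume (8). Fix $x\ge\hat x$, $d\in(\underline x,\hat x)$ and all parameters except $\kappa'$. There is $C<\infty$ such that the following hold for all sufficiently small $\kappa'>0$, every $t>0$, and every asymptotically optimal sequence.

(i) We have $\ell>d$ and $b-\ell\le C\sqrt{\kappa'}$. If $1\le p<2$, then $\lim\mathbb P(T_d>t)\le C\sqrt{\kappa'}/t$.

(ii) If $2\le p\le\infty$, then $\lim\mathbb P(T_d>t)=1$.

This theorem does not need (9). Together with Corollary 3.1, it shows that ordinary averaging recovers $v$ for all issuance costs if and only if (8) fails.

The two outcomes have a common source. Under (8), a bank with little equity forgoes profitable investment and wants to leave that state quickly. For $p\ge2$, it does so by issuing early. For $p<2$, it bets first and issues only after losing, when the dilution cost $\kappa_0X$ is smallest.

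The baseline of [7] is

$$
r=0.02,\quad r_L=0.01,\quad \mu=0.04,\quad \mu_L=0.03,\quad \rho=0.12,\quad \sigma=0.08,\quad \sigma_L=0.03,\quad c=0.2,
$$

with $\kappa=0.01$, $\kappa'=0.02$, $(a_1,a_2,a_3)=(0.045,0.05,0.30)$, $\underline x=0.02$ and $x=0.2$.

**Proposition 4.1 (Baseline parameters).** At the baseline, (9) holds and $0.13<\ell<\hat x<b<0.465$. Also, $v=\mathcal Hv$ on $(0.02,0.07]$. For every $d\in(0.02,0.07)$ and every asymptotically optimal sequence, the outcomes are as follows.

| Exponent | Limit value | Distress time |
|---|---|---|
| $1\le p<2$ | $w$ | limit law has mean below $2.3$ years |
| $2\le p\le\infty$ | $v$ | $\mathbb P(T_d>t)\to1$ for every $t$ |

It follows that $w(0.2)>v(0.2)$, since otherwise one sequence would belong to both rows.

**Remark 4.1.** By Corollary 3.1, $v$ is not concave at the baseline, and by Proposition 4.1 its issuance region contains an interval. Proposition 3.3 and Theorem 3.1(ii) of [7] therefore do not hold as stated. The concavity argument there relies on convex combinations of controlled paths, but two such paths need not be liquidated or recapitalized at the same time.

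## 5 Appendix

The constant $C$ may change from line to line. We use Itô's formula for $C^1$ functions with Lipschitz derivative.

We also use a standard one-dimensional fact (see [10]). Fix $\nu$. A finite function is locally Lipschitz and satisfies the inequality in (S3) if and only if, on each compact interval, it dominates the solution of $\mathcal L^\nu\psi=q\psi$ with the same endpoint values. Indeed, both properties say that $\phi/\psi_-$ is a concave function of $\psi_+/\psi_-$, where $\psi_\pm$ are independent positive solutions on the interval. In particular, (S3) is local and is preserved by taking the minimum of two functions.

### Proof of Proposition 3.1

*Existence.* The right side of the differential equation in (6) is Lipschitz in $(w,w')$. For each $b\ge\hat x$, backward integration therefore gives a unique solution. It is concave, satisfies $w'\ge1$, and depends continuously on $b$. Put

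$$
H=q\,(w/w'-x).
$$

The inner minimum in (6) has the sign of $qw-\beta(\cdot,1)w'=w'(H-g)$. Since $H(b)=g(b)$, we have $w''(b)=0$, so $w$ is $C^2$.

For $b=\hat x$, the solution is $x+\bar g/q$, and the left side of (7) exceeds the right side. When $b>\hat x$ is the zero of $g$, we have $w(\underline x)\le\underline x$. By continuity, (7) holds for some $b>\hat x$ with $g(b)\ge0$. Fix any such $b$. Then $x\le w\le x+\bar g/q$.

*Shape.* We have $H'=-qww''/(w')^2\ge0$. Hence $H\le g(b)<g$ on $[\hat x,b)$. Let $\ell\ge\underline x$ be the smallest point such that $H<g$ on $(\ell,b)$. On this interval, $w''<0$ and $\max_{u\le1}\mathcal L^uw=qw$.

If $\ell>\underline x$, then $g(\ell)=H(\ell)<\bar g$. Thus $g$ increases strictly on $[\underline x,\hat x]$, which is (8). Along the tangent to $w$ at $\ell$, we have $H\equiv g(\ell)>g$ on $[\underline x,\ell)$. The tangent therefore solves the equation there and equals $w$. Off $[\ell,b]$, we get $u^*=1$ and $qw-\mathcal L^1w=w'(H-g)>0$.

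By (6), $w''$ is Lipschitz. Where $w''<0$, the maximizer $u^*$ is the projection of $(c\sigma\sigma_Lx-mw'/w'')/(\sigma^2n)$ on $[0,1]$. Near the zeros of $w''$ it equals one. This proves statements 1, 2 and 4.

If $w'(x)\le k$, then $w(x)-\mathcal Hw(x)=\kappa_0x$. If $w'(x)>k$, the supremum in $\mathcal Hw$ is the same at $x$ and at $\underline x$, so

$$
w(x)-\mathcal Hw(x)\ge w(x)-w(\underline x)-k_0(x-\underline x)\ge\kappa_0(x-\underline x).
$$

This proves statement 3. Since $\mathcal L^uw$ is concave in $u$, Jensen's inequality shows that $w$ is a $p$-supersolution for every $p\ge1$.

*Minimality.* Let $\phi$ be a concave $\infty$-supersolution, extended continuously to $\underline x$. For $\eta\in(0,1)$, put $\tilde\phi=(1-\eta)\phi+\eta k(x+\bar g/q)$. This is again a concave $\infty$-supersolution, and $\tilde\phi(\underline x)>\mathcal H\tilde\phi(\underline x)$.

Suppose that $M=\max(w-\tilde\phi)>0$. By (S1), the maximum is attained in $[\underline x,b]$. It is not attained at $\underline x$, because

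$$
w(\underline x)\le\max\{\underline x,\mathcal H\tilde\phi(\underline x)+M\}<\tilde\phi(\underline x)+M .
$$

Since $w-\tilde\phi$ is convex on $[\underline x,\ell]$, it is attained at some $x_0\in[\ell,b]$ with $x_0>\underline x$.

For the constant $u=u^*(x_0)$, we have $(\mathcal L^u-q)(w-M)>0$ on a small interval around $x_0$. Inside that interval, $w-M$ lies strictly below the solution with the same endpoint values, which in turn lies below $\tilde\phi$. This contradicts equality at $x_0$. Letting $\eta\downarrow0$ gives $w\le\phi$. Hence $w$ is unique, and so is $b=\inf\{w'=1\}$. ∎

### Proof of Theorem 3.1

We first prove four lemmas. Put $\underline V=\liminf_{h\downarrow0}V_{p,h}$. Immediate dividends and issues show that $V_{p,h}$, and hence $\underline V$, satisfies (S1) and (S2), with infinite values allowed.

**Lemma 5.1.** Let $0<p\le\infty$, $\nu\in\mathcal M_p$ and $\underline x<x_1<x_2$. If $\mathcal L^\nu\psi=q\psi$ and $\psi(x_i)\le\underline V(x_i-)$ for $i=1,2$, then $\underline V\ge\psi$ on $(x_1,x_2)$. Consequently, if $\underline V$ is finite, it is a $p$-supersolution.

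*Proof.* For $p<\infty$, we may assume that $\int u^pd\nu=1-\epsilon<1$, by shrinking the atoms slightly and keeping the endpoint values of $\psi$. Let $u(t)$ be the $h$-periodic step function that is nondecreasing within each window and has occupation law $\nu$. The running average of $u^p$ from the start of a window never exceeds $1-\epsilon$.

Fix a small $\eta>0$ and start at $x\in(x_1,x_2)$. Hold $U_t=u(t)n(X_t)$, without transactions, until $S=S_1\wedge S_2$. Here $S_1$ is the first date $jh$ at which $X\notin(x_1,x_2)$. The time $S_2$ is the first time at which $X$ or $\log L$ has moved by $\eta$ within one window.

If $S_2\le S_1$, pay out and liquidate. Otherwise, pay down to $x_i-\eta$, where $x_i$ is the endpoint that was crossed, and restart with a nearly optimal compliant strategy.

For small $\eta$, the largest and smallest values of each weight $Ln_i(X)$ in a window before $S$ have ratio at most $1+\epsilon$. Since $n\le n_i$, condition (3) holds, including in a window cut short by $S_2$. For $p=\infty$, compliance is immediate.

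A fourth-moment estimate bounds the conditional probability that $S_2$ occurs in a given window before $S_1$ by $Ch^2/\eta^4$. Summing over windows gives

$$
\mathbb E[D_S;\,S_2\le S_1]\le Ch/\eta^4 .
$$

By Itô's formula,

$$
\mathbb E[D_S\psi(X_S)]-\psi(x)=\mathbb E\int_0^SD_t\,(\mathcal L^{u(t)}-\mathcal L^\nu)\psi(X_t)\,dt=O(\eta+h).
$$

For the last equality, freeze $(D,X)$ at the start of each window. The frozen integral over a complete window vanishes, and the freezing error is $O(\eta+h)\,hD_{jh}$. The last incomplete window contributes $O(h)$.

On $\{S_1<S_2\}$, the state $X_S$ is within $\eta$ of $x_i$. Since $\mathbb ED_S\le1$, letting $h\downarrow0$ and then $\eta\downarrow0$ gives $\underline V(x)\ge\psi(x)$.

If $\underline V$ is finite, its left-continuous version thus has the domination property stated above. That version is continuous, so it equals $\underline V$ by monotonicity. ∎

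In the next three lemmas, the initial state is fixed. Choose $h_0\in(0,1]$ with $e^{\rho h_0}m<\bar a\theta$. All estimates are uniform over $(p,h)$-compliant strategies with $h\le h_0$ and $J\ge0$.

**Lemma 5.2.** For $p\ge1$,

$$
\mathbb E\Big[\int_0^TD(X+U)\,dt+\int D\,(dZ+dK)+\sum_jD_{\tau_j}\Big]\le C.\tag{12}
$$

For every bounded Borel function $f\ge0$ with compact support,

$$
\mathbb E\int_0^TD\,f(X)A(X,u)\,dt\le C\int f(y)\,dy.\tag{13}
$$

*Proof.* The strategy is $(1,h)$-compliant, and one of the caps satisfies $n_i(x)\le(x+1)/\bar a$ for all $x$. For a reporting date $t$, put $P_t=\mathbb E\int_0^{t\wedge T}DX\,ds<\infty$. Then (3) gives

$$
\mathbb E\int_0^{t\wedge T}DU\,ds\le e^{\rho h}(P_t+1/q)/\bar a .
$$

By (1),

$$
d(DX)=D(\delta-\theta X+mU)\,dt+\sigma DU\,dB-D\,dZ+D\,dK .
$$

Localization, Fatou's lemma and the limit $t\to\infty$ yield

$$
\mathbb E\Big[\int D\,dZ+D_T\underline x\Big]+\Big(\theta-\frac{e^{\rho h_0}m}{\bar a}\Big)P_\infty\le C+\mathbb E\int D\,dK .
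$$

Since $J\ge0$, the first expectation is at least $k\,\mathbb E\int D\,dK+\kappa_0\underline x\,\mathbb E\sum_jD_{\tau_j}$. These terms are finite and $k>1$, so (12) follows. The same differential now gives $\mathbb E[D_SX_S]\le C$ for bounded stopping times $S\le T$.

For (13), take $\psi''=f$ with $\psi(\underline x)=\psi'(\underline x)=0$. Then $0\le\psi'\le\int f$ and $0\le\psi(x)\le x\int f$. Apply Itô's formula to $D\psi(X)$ and localize. By the preceding bounds, every term other than $\frac12\int DfA\,dt$ has expectation at most $C\int f$ in absolute value. ∎

**Lemma 5.3.** Let $p=1$ or $2\le p<\infty$. Let $\lambda\ge0$ be continuous on $[\underline x,\infty)$ and constant for large $x$. Then, as $h\downarrow0$,

$$
\mathbb E\int_0^TD\,\lambda(X)\,n(X)(u^p-1)\,dt\le o(1).
$$

*Proof.* Choose a continuous partition of unity $\chi_1+\chi_2=1$ with $n_i\le(1+\eta)n$ on $\{\chi_i>0\}$. For large $x$, let it give full weight to the smaller cap. With $\lambda_i=\chi_i\lambda\,(n_i/n)^{p-1}$,

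$$
\lambda n(u^p-1)\le\sum_i\lambda_in_i\big[(U/n_i)^p-1\big]+\big((1+\eta)^p-1\big)\lambda n .
$$

By (12), it suffices to treat each summand separately. Fix $i$, write $\lambda$ for $\lambda_i$, and let $d\Theta$ be the integrand of (3) times $dt$. Compliance gives

$$
\int_{I_j}d\Theta\le0,\qquad \int_{I_j}|d\Theta|\le C\int_{I_j}F\,dt .
$$

Hence $\mathbb E\int e^{-\rho t}|d\Theta|\le C$. By uniform approximation, we may assume that $\lambda$ is smooth and constant on $[N,\infty)$. We may also freeze $e^{-\rho t}$ in each window, at a total cost $O(h)$.

Let $o_j$ be the oscillation of $\lambda(X)$ on $I_j$. If $X$ exceeds $N$ in $I_j$, subtract the constant $\lambda(N)$ from $\lambda(X)$. Otherwise, subtract any value that $\lambda(X)$ takes on $I_j$. In both cases,

$$
\int_{I_j}\lambda(X)\,d\Theta\le o_j\int_{I_j}\mathbf 1_{\{X\le N\}}|d\Theta| .
$$

It remains to show that

$$
\Sigma:=\sum_je^{-\rho jh}\,\mathbb E\Big[o_j\int_{I_j}\mathbf 1_{\{X\le N\}}|d\Theta|\Big]\longrightarrow0 .
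$$

*Case $p=1$.* On $\{X\le N\}$, we have $|d\Theta|\le CL\sqrt A\,dt$. The Cauchy–Schwarz inequality and (13) give

$$
\Sigma^2\le C\,\mathbb E\sum_jo_j^2\int_{I_j}D\,dt .
$$

Let $S_\epsilon$ be the exit time of $D$ from $(\epsilon,1/\epsilon)$. The drift of $\lambda(X)$ and the quadratic-variation density of its continuous martingale part are bounded by $CA\mathbf 1_{\{X\le N\}}$. Transactions move $\lambda(X)$ by at most $C(dZ+dK)$. By Lemma 5.2, up to $S_\epsilon$ the martingale part has expected quadratic variation at most $C/\epsilon$. The remainder has expected total variation at most $C/\epsilon$.

Since $\lambda$ is bounded, $o_j^2$ is at most twice the squared oscillation of the martingale part, plus $C$ times the variation of the remainder. Doob's inequality gives $\mathbb E\sum_{(j+1)h\le S_\epsilon}o_j^2\le C/\epsilon$. Therefore

$$
\Sigma^2\le \frac{Ch}{\epsilon^2}+C\,\mathbb E\int_{(S_\epsilon-1)^+}^\infty D\,dt .
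$$

Let $h\downarrow0$ and then $\epsilon\downarrow0$.

*Case $p\ge2$.* Set $F=0$ from $T$ on. On the $j$-th window, let $F_j^*$ and $O_j$ be the supremum and the oscillation of $F$. Let $\Pi_j$ be the total variation there of its finite-variation part. By (12), $\sum_je^{-\rho jh}\mathbb E\Pi_j\le C$. Compliance with exponent two gives

$$
\int_{I_j}(LU)^2dt\le CF_j^*\int_{I_j}Ln_i\,(U/n_i)^2dt\le Ch\,(F_j^*)^2 .
$$

The Burkholder–Davis–Gundy inequality yields $\mathbb EO_j\le C\sqrt h\,\mathbb EF_j^*+\mathbb E\Pi_j$. Also $F_j^*\le O_j+h^{-1}\int_{I_j}F\,dt$, and $\mathbb EF_j^*<\infty$. For small $h$, we absorb the term in $O_j$ and sum to obtain

$$
\sum_jhe^{-\rho jh}\,\mathbb EO_j\le C\sqrt h .
$$

The same bound holds for the oscillations $O_j^L$ of the geometric Brownian motion $L$.

The map $(F,L)\mapsto F\lambda(F/L)$ is Lipschitz on the cone $\{F\ge\underline xL>0\}$. Hence $o_jF_j^*\le C(O_j+O_j^L)$. Since $\int_{I_j}|d\Theta|\le ChF_j^*$, we conclude that $\Sigma\le C\sqrt h$. ∎

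For a function $f$, write $f(X)\circ dZ$ for $f(X)\,dZ$ on the continuous part of $Z$, and for $\int_{x'}^xf$ at a lump dividend from $x$ to $x'$.

**Lemma 5.4.** Let $p$ and $\lambda$ be as in Lemma 5.3, and let $\eta\ge0$. Suppose that $\phi\in C^2[\underline x,\infty)$ satisfies (S1) and $\phi\ge\mathcal H\phi-\eta$. Suppose also that, for some Borel function $R\ge0$,

$$
\mathcal L^u\phi-q\phi+R(\cdot,u)\le\eta+\lambda n(u^p-1)\qquad\text{for all }u\ge0.\tag{14}
$$

Then, with $C$ independent of $\phi$, $\lambda$ and $\eta$,

$$
\begin{aligned}
J+\mathbb E\Big[\int_0^TDR(X,u)\,dt&+\int D(\phi'(X)-1)\circ dZ\\
&+\sum_jD_{\tau_j}(\phi-\mathcal H\phi+\eta)(X_{\tau_j-})\Big]\le\phi(x)+C\eta+o(1).
\end{aligned}\tag{15}
$$

For $p=\infty$, the same conclusion holds if (14) holds for $u\le1$ without its last term.

*Proof.* Apply Itô's formula to $D\phi(X)$. Dividends contribute $-D\phi'(X)\circ dZ$. An issue from $y$ increases $\phi$ by at most its cost minus $(\phi-\mathcal H\phi)(y)$. Moreover, $\phi\ge0$ and $\phi(\underline x)\ge\underline x$.

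Localize and take expectations. Remove the localization by monotone convergence for the nonnegative terms, and by dominated convergence for the multiplier term. The terms containing $\eta$ are bounded by (12), and the multiplier term by Lemma 5.3. ∎

We now prove the theorem. Let $\nu_N\in\mathcal M_p$ put mass $N^{-p}$ at $N$ and the remaining mass at $0$.

**(i).** The mean of $\nu_N$ is $N^{1-p}$, and $n(x)\ge x$. Fix $N$ so large that $\nu=\nu_N$ satisfies $\beta^\nu(x)\ge2qx$ on $[\underline x,\infty)$. Since $A^\nu\le Cx^2$, we have $(\mathcal L^\nu-q)x^\gamma\ge0$ for some $\gamma\in(0,1)$.

Apply Lemma 5.1 with $\psi(x_1)=0$ and $\psi(x_2)=x_2$. By comparison,

$$
\underline V(x)\ge\psi(x)\ge x_2^{1-\gamma}(x^\gamma-x_1^\gamma),\qquad x_1<x<x_2 .
$$

Let $x_2\to\infty$ and use (4).

**(ii) and (iii) for $1\le p<2$.** By Lemma 5.2, $\underline V$ is finite for every $p\ge1$, so it is a $p$-supersolution. For $1\le p<2$, the drift $\beta^{\nu_N}$ stays locally bounded while $A^{\nu_N}\to\infty$ uniformly. By (S3), every $p$-supersolution is then concave, and so dominates $w$. In particular, $\underline V\ge w$.

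For the upper bound, put

$$
\lambda=\big(mw'+(\sigma^2n-c\sigma\sigma_Lx)w''\big)^+ .
$$

Thus $\lambda n$ is the positive part of $\partial_u\mathcal L^uw$ at $u=1$. The concave quadratic $u\mapsto\mathcal L^uw-\lambda n(u-1)$ is maximized over $[0,\infty)$ at $u^*$, and $\lambda(u^*-1)=0$. Hence (14) holds with $p=1$, $\phi=w$, $\eta=0$ and

$$
R(x,u)=(qw-\mathcal L^{u^*}w)+\tfrac12\sigma^2n^2|w''|\,(u-u^*)^2 .\tag{16}
$$

Lemma 5.4 gives $\limsup V_{p,h}\le\limsup V_{1,h}\le w$.

**(ii) for $2\le p\le\infty$.** We show that $\limsup V_{p,h}\le\phi$ for every $p$-supersolution $\phi$. Since $\underline V$ is one, this proves convergence and minimality.

Choose $N$ large enough that $g\le0$ on $[N,\infty)$, and replace $\phi$ there by $\phi(N)+x-N$. This does not increase $\phi$, and it creates at most a concave kink. The result is still a $p$-supersolution.

Let $\chi$ be a smooth probability density supported in $(0,1)$, and put $\phi_\epsilon(x)=\int\phi(x+\epsilon s)\chi(s)\,ds$. Then $\phi_\epsilon$ satisfies (S1) and $\phi_\epsilon\ge\mathcal H\phi_\epsilon-\kappa_0\epsilon$.

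Since $p\ge2$, the first two moments of $\nu\in\mathcal M_p$ are at most one. The coefficients $1/A^\nu$ and $\beta^\nu/A^\nu$ are therefore locally Lipschitz, uniformly in $\nu$. Averaging (S3) gives

$$
\mathcal L^\nu\phi_\epsilon-q\phi_\epsilon\le C\epsilon(\phi_\epsilon+\phi_\epsilon')\qquad\text{on }[\underline x,N].
$$

The right side tends to zero uniformly, because $\phi$ is uniformly continuous on $(\underline x,N+1]$. On $[N,\infty)$, the left side is nonpositive. Given $\eta>0$, the left side is thus at most $\eta$ everywhere for small $\epsilon$. For $p=\infty$, Lemma 5.4 now applies.

For $p<\infty$, we construct a multiplier. Fix $x$. As $\nu$ ranges over all finitely supported laws on $[0,\infty)$, the points

$$
\Big(\int(u^p-1)\,d\nu,\ (\mathcal L^\nu\phi_\epsilon-q\phi_\epsilon)(x)\Big)
$$

form a convex set. It misses $(-\infty,0]\times(\eta,\infty)$ and contains a point with negative first coordinate. Separation gives $\lambda_x\ge0$ such that (14) holds at $x$ with $R=0$.

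Because $p\ge2$, the difference of the two sides changes by at most $\eta(1+u^p)$ in a neighborhood of $x$. There, (14) holds with error $3\eta$ and multiplier $\lambda_x+\eta/n$. On $(N,\infty)$, the multiplier $m/p$ works, since $u-1\le(u^p-1)/p$. A partition of unity gives a continuous multiplier that is constant for large $x$.

Lemma 5.4 yields $\limsup V_{p,h}\le\phi_\epsilon+C\eta$. Let $\epsilon\downarrow0$ and then $\eta\downarrow0$. In all cases, $v_p=\inf_hV_{p,h}$ follows from (4).

**(iv).** By (ii), $v=v_\infty$ is an $\infty$-supersolution and $v\le w\le x+\bar g/q$. It suffices to show that $v$ is a $2$-supersolution. The singular part of its second derivative is nonpositive. Write $v''$ for the density. At almost every $x$, we have $\mathcal L^uv\le qv$ for all $u\in[0,1]$.

Let $\nu\in\mathcal M_2$. If $v''(x)\le0$, Jensen's inequality gives $\mathcal L^\nu v\le qv$ at $x$. If $v''(x)>0$, the choice $u=1$ and the bound $v'\ge1$ give

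$$
\tfrac12A(x,1)v''\le qv-(g+qx)v'\le(\bar g-g)v' .
$$

By (9), $mv'\ge c\sigma\sigma_Lxv''$. The coefficients of $u$ and $u^2$ in $\mathcal L^uv$ are then both nonnegative. Hence $\mathcal L^\nu v\le\mathcal L^1v\le qv$. ∎

### Proof of Corollary 3.1

We have $v\le w$, so (a) and (b) are equivalent by Proposition 3.1. If $\ell=\underline x$, the minimality argument in that proposition does not use the concavity of $\phi$. Applying it to $v$ gives (a).

Suppose that $\ell>\underline x$. On $(\underline x,\ell)$ we have $w'>1$, $w>\mathcal Hw$ and $\sup_{\nu\in\mathcal M_2}\mathcal L^\nu w<qw$. The coefficients of $\mathcal L^\nu$ are bounded there, uniformly over $\mathcal M_2$. Subtracting a small smooth nonnegative bump supported in $(\underline x,\ell)$ therefore leaves a $2$-supersolution. Hence $v_2<w$ on that interval. The remaining claims follow from Proposition 3.1(4) and Theorem 3.1. ∎

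### Proof of Theorem 4.1

Fix $\gamma>0$. Solve $\mathcal G^{u^*}\zeta=\gamma\zeta$ backward on $[\ell,b]$, from $\zeta(b)=1$ and $\zeta'(b)=0$. The solution is positive and nonincreasing. Extend it to a $C^1$ function that is affine below $\ell$ and constant above $b$. Rescale it so that $\zeta(d)=1$.

If $d\ge\ell$, Itô's formula gives $\zeta(x)=\mathbb Ee^{-\gamma\bar T_d}$. If $d<\ell$, then $(\ell-d)\zeta'(\ell)=\zeta(\ell)-1$, and the same identity follows from Itô's formula for $e^{-\gamma t-\Lambda_t/(\ell-d)}\zeta(\bar X_t)$.

The first integral in (11), as a function $f$ of $x$, solves $\mathcal G^{u^*}f=-1$ on $[\ell\vee d,b]$. It satisfies $f'(b)=f(d)=0$ and is affine on $[d,\ell\vee d]$. The same computation therefore proves (11).

Now take an asymptotically optimal sequence. It is $(1,h)$-compliant and $J\to w(x)$. Thus all three loss terms in (15) tend to zero, with $\phi=w$, $\eta=0$ and $R$ given by (16).

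For small $\eta>0$, put

$$
f_\eta=\eta\mathbf 1_{[\underline x,b]}+\mathbf 1_{(\ell-\eta,\ell+\eta)}+\mathbf 1_{(b-\eta,b+\eta)} .
$$

We claim that, away from $\ell$ and $b$, and with $C$ independent of $\eta$,

$$
|\mathcal G^u\zeta-\gamma\zeta|\le C_\eta R+Cf_\eta A .
$$

On bounded sets, $A$ is comparable to $1+u^2$. There are four regions to check.

- Within $\eta$ of $\ell$ or $b$, the left side is at most $C(1+u^2)$.
- Above $b+\eta$, it is constant, and $R$ is bounded away from zero.
- Below $\ell-\eta$, it is at most $C(1+u)\le C_\eta+\eta u^2$, and $R$ is bounded away from zero.
- On $[\ell+\eta,b-\eta]$, it is at most $C(|u-u^*|+|u-u^*|^2)\le\eta+C_\eta R$.

Apply (13), pass to the limit along the sequence, and then let $\eta\downarrow0$. This gives

$$
\mathbb E\int_0^TD\,|\mathcal G^u\zeta-\gamma\zeta|(X)\,dt\to0 .
$$

Next, $|\zeta'|\le\eta+C_\eta(w'-1)$. By (12) and the dividend loss, $\mathbb E\int D|\zeta'(X)|\circ dZ\to0$. Finally, Proposition 3.1(3) and the issuance loss show that the probability of an issue from a state above $d$ before any fixed time tends to zero.

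Stop the path when it reaches level $d$, cutting a lump dividend at $d$ if necessary. Since $D$ is a fixed positive continuous process, the three estimates give

$$
e^{-\gamma(s\wedge T_d)}\zeta(X_{s\wedge T_d})=\zeta(x)+M_s+E_s .
$$

Here $M$ is a continuous local martingale, and $\sup_{s\le t}|E_s|\to0$ in probability for each $t$.

The left side is bounded. Hence $|M|$ reaches $2\sup\zeta+1$ before $t$ with probability tending to zero. Stopping $M$ at that level shows that the expectation of the left side at $s=t$ tends to $\zeta(x)$. This expectation differs from $\mathbb Ee^{-\gamma T_d}$ by at most $Ce^{-\gamma t}$. Thus $\mathbb Ee^{-\gamma T_d}\to\mathbb Ee^{-\gamma\bar T_d}$ for all $\gamma>0$, which proves convergence in law. Formula (10) follows because its right side is continuous in $t$. ∎

### Proof of Theorem 4.2

**Lemma 5.5.** Let $2\le p\le\infty$. Suppose that, on $(\underline x,s)$, the function $v_p$ is affine with slope $k_0$ and $\mathcal L^1v_p<qv_p$. Then $\mathbb P(T_d\le t)\to0$ along every asymptotically optimal sequence from $x$, for all $t$ and all $d\in(\underline x,s\wedge x)$.

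*Proof.* Choose $d'\in(d,s\wedge x)$. Repeat the upper-bound construction of Theorem 3.1(ii) with $\phi=v_p$ and $N>s\vee x$. On a fixed neighborhood of $[d,d']$ and for small $\epsilon$, the function $\phi_\epsilon$ has slope $k_0$ and satisfies $\mathcal L^1\phi_\epsilon-q\phi_\epsilon\le-2\gamma$. Here $\gamma>0$ does not depend on $\epsilon$.

For $p<\infty$, inequality (14) therefore holds on this neighborhood with

$$
\lambda=k_0m/p+\gamma/n,\qquad R=\gamma(1+u^p).
$$

Give this piece full weight on $[d,d']$ in the partition of unity. For $p=\infty$, take $R=2\gamma$ on $[d,d']$. Apply (15), pass to the limit along the sequence, and then let $\epsilon,\eta\downarrow0$. Since $k_0>1$, we obtain

$$
\mathbb E\Big[\int_0^TD\,\mathbf 1_{[d,d']}(X)(1+u^2)\,dt+\int D\,\mathbf 1_{[d,d']}(X)\circ dZ\Big]\to0 .
$$

Let $\zeta$ be smooth and nonincreasing, equal to one below $d$ and to zero above $d'$. The drift, the dividend term and the martingale part of $\zeta(X)$ tend to zero in probability, uniformly on $[0,t]$. Issues cannot increase $\zeta(X)$, and $\zeta(x)=0$. The claim follows. ∎

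**Lemma 5.6.** Let $2\le p\le\infty$ and $\Phi=\sup_{z>\underline x}\{v_p(z)-kz\}$.

(a) Let $\underline x<x_1<x_2$, with $g\ge0$ on $[x_1,x_2]$, and put $\gamma=[(k-1)(x_2-x_1)+\kappa_0x_1]/(x_2-x_1)^2$. Then

$$
q\Phi\ge\min_{[x_1,x_2]}\{g-\gamma A(\cdot,1)\}-q(k-1)x_2 .
$$

(b) Let $\underline x<s<s'\le\hat x$ and $\Gamma(s'-s)^2>\kappa_0s'$. Suppose that $\Phi\ge0$ and

$$
q\Phi>k_0g(s')+\Gamma\big(\sigma n(s')+\sigma_Ls'\big)^2+2\Gamma(s'-s)\,\beta(s',1)^+ .\tag{17}
$$

Then $v_p=\mathcal Hv_p=\Phi+k_0x$ and $\mathcal L^1v_p<qv_p$ on $(\underline x,s]$.

*Proof.* (a) Consider the strategy that uses $u=1$, pays dividends by reflection at $x_2$, and issues from $x_1$ to $x_2$. Let $qy$ be the minimum in the statement, and put $\psi(x)=x+y-\gamma(x_2-x)^2$.

Then $\psi'(x_2)=1$, and $\psi(x_2)-\psi(x_1)$ equals the cost of an issue. Since $\beta(\cdot,1)\ge0$, we have $\mathcal L^1\psi\ge q\psi$ on $[x_1,x_2]$. Itô's formula gives $v_p(x_2)\ge v(x_2)\ge x_2+y$.

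(b) Put $\phi=\Phi+k_0x+\Gamma((x-s)^+)^2$. We have $A^\nu\le(\sigma n+\sigma_Lx)^2$ for $\nu\in\mathcal M_p$, and $g$ is nondecreasing up to $s'$. Hence (17) gives (S3) for $\phi$ on $(\underline x,s')$. Also $\phi(s')>\Phi+ks'\ge v_p(s')$.

Define $\tilde v=\min(v_p,\phi)$ up to $s'$, and $\tilde v=v_p$ beyond. It satisfies (S1) and (S3). It satisfies (S2) because

$$
\mathcal H\tilde v\le\mathcal Hv_p\le\min(v_p,\Phi+k_0x)\le\tilde v .
$$

By minimality, $v_p\le\Phi+k_0x$ on $(\underline x,s]$. There, $v_p(z)-kz\le\Phi-\kappa_0\underline x$, so the supremum defining $\Phi$ may be taken over $z>s$. It follows that $v_p\ge\mathcal Hv_p=\Phi+k_0x$ on $(\underline x,s]$. Finally, $\mathcal L^1v_p-qv_p=k_0g-q\Phi<0$ there. ∎

**(i).** Concavity and $w(\underline x)\ge\mathcal Hw(\underline x)$ give

$$
w'(y)\le\bar k(y):=k+\frac{\kappa_0\underline x}{y-\underline x},\qquad y>\underline x .
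$$

On $[\hat x,b]$, equation (6) gives $-w''/w'\ge2(g-g(b))/A(\cdot,1)$. Integration yields

$$
\Big(\theta-\frac m{a_3}\Big)(b-\hat x)^2\le\log\bar k(\hat x)\,\max_{[\hat x,b]}A(\cdot,1).\tag{18}
$$

Concavity also gives $w(y)\ge w(b)-w'(y)(b-y)$, and hence

$$
H(y)\ge\frac{g(b)+qb}{\bar k(y)}-qb .\tag{19}
$$

Since $H\le g$ on $[\ell,b]$, any $y<\hat x$ with $H(y)>g(y)$ lies below $\ell$.

The condition $g(b)\ge0$ keeps $b$ bounded, so (18) gives $b-\hat x=O(\sqrt{\kappa'})$. Then (19) gives $H\ge\bar g-O(\sqrt{\kappa'})$ on $[d,\hat x]$. Since $g$ has a fixed positive slope there, $\hat x-\ell=O(\sqrt{\kappa'})$. By (11), $\mathbb E\bar T_d\le C(b-\ell)$. Theorem 4.1 and Markov's inequality finish the proof.

**(ii).** Apply Lemma 5.6(a) on a small interval around $\hat x$. Letting $\kappa'\downarrow0$ and then shrinking the interval gives $\liminf q\Phi\ge\bar g$, uniformly in $p\ge2$.

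Fix $d<s<s'<\hat x$, and take $\Gamma=2\kappa_0s'/(s'-s)^2$. The right side of (17) tends to $g(s')<\bar g$. Lemmas 5.6(b) and 5.5 therefore apply for small $\kappa'$. ∎

### Proof of Proposition 4.1

At the baseline, $q=0.09$, $k=50/49$, $\kappa_0=1/4900$, and

$$
g(x)=\min\Big\{0.01+\frac{31x}{90},\ \frac{2.2-x}{30}\Big\},\qquad 0.1676<\hat x<0.1677,\qquad \bar g<0.0678 .
$$

Since $\sigma_Lx\le2c\sigma n$, we have $0.96\,\sigma^2n^2\le A(\cdot,1)\le\sigma^2n^2$.

*Condition (9).* It suffices that $x(\bar g-g)\le0.128\,n^2$. For $x\le\hat x$, this follows from $n^2/x>9$ and $\bar g-g<0.07$. For $x\ge\hat x$, it follows from $\bar g-g\le x/30$ and $n\ge x$.

*The case $p\ge2$.* In Lemma 5.6(a), take $[x_1,x_2]=[0.15,0.45]$. Then $\gamma<0.0684$, $A(\cdot,1)<0.14$ and $g>0.0583$, so $q\Phi>0.047$. In part (b), take $s=0.07$, $s'=0.08$ and $\Gamma=0.17$. The right side of (17) is below $0.043$. This gives $v=\mathcal Hv$ on $(0.02,0.07]$, and Lemma 5.5 gives the second row of the table.

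*The thresholds.* We have $\bar k\le1.0205$ on $[0.13,\infty)$. By (18), $b-\hat x\le0.21\,(b+0.95)$, so $b<0.465$. By (19), $H(0.13)>0.0558>g(0.13)$. Hence $\ell>0.13$.

*The case $1\le p<2$.* On $[\ell,b]$, we have $n>2.88$ and $0\le g-H<0.012$. Put $\omega=2w'(H-g)/A(\cdot,1)\le0$. The concave quadratic

$$
u\mapsto\tfrac12A(\cdot,u)\,\omega+\beta(\cdot,u)w'-qw
$$

vanishes at $u=1$. Its derivative there is at least $nw'\,[0.02-0.024/(0.96\,n)]>0$. Thus $w''=\omega$ and $u^*=1$. It follows that $A^*\ge0.006144\,n^2$ and $\beta^*\le0.01+0.02\,n$.

The interval $[\hat x,b]$ has length below $0.3$, and $n>3.72$ on it. There, $2/A^*<23.6$ and $2\beta^*/A^*<2$, so

$$
\Psi\le11.8\,(e^{0.6}-1)<9.8 .
$$

The interval $[\ell,\hat x]$ has length below $0.04$. There, $2/A^*<40$ and $2\beta^*/A^*<2.7$, so

$$
\Psi\le(9.8+1.6)\,e^{0.108}<12.75 .
$$

By (11), $\mathbb E\bar T_d<0.18\times12.75<2.3$. Theorem 4.1 gives the first row of the table. ∎
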